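# Arithmetic properties of model gene networks and their identification from precise snapshots at any sampling period

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inverse problem for continuous-time switching networks of $N$ genes with Boolean production rates, unit decay rates, thresholds at $\frac12$ and no autoregulation. Trajectories start from independent uniformly random states and are measured, to high precision, only at times $0$ and $\Delta$. We show that two such snapshots determine an integer matrix. This matrix gives the production rates, and its residue modulo 4 separates direct regulation from indirect effects. For every network and every $\Delta$, $O(K2^K\log N)$ samples identify each gene with at most $K$ regulators, and $O(2^K(N+1/\Delta)\log N)$ samples do so in time polynomial in the size of the data. When the other genes are unrestricted, efficient algorithms cannot avoid the factor $N+1/\Delta$ unless juntas can be learned efficiently. For recovering the wiring when all links have influence at least $\alpha$, we prove that the sample complexity is $\Theta((N+1/\Delta)\alpha^{-1}\log N)$, provided $\alpha\le\frac14$ and neither $\alpha$ nor $\Delta$ is exponentially small. The algorithms need a number of digits polynomial in $N$, $\Delta$, $|\log\Delta|$ and the number of unobserved switches. With more samples and unlimited computation, sparse networks can be identified using about twice the digits needed to predict their switching sequences.

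*Keywords:* Genetic network; Glass network; Inverse problem; Sampling period; Sample complexity; Computational complexity

## 1. Introduction

Continuous-time switching networks describe gene regulation by combining logical rules with differential equations (Glass, 1975; Edwards, 2000). If a trajectory is recorded continuously, regulators can be read from it directly. A change in one gene's production rate must be caused by the gene that crosses its threshold at that instant (Perkins et al., 2004). If the trajectory is only sampled, this reasoning fails. The production rates are not seen, and any number of genes may have switched and acted on one another between two measurements.

Perkins et al. (2006) estimated the amount of data needed to identify a network of $N$ genes with $K$ regulators each. Treating the dynamics as random, they obtained $O(K2^K\log N)$ samples for discrete-time Boolean networks and $O(2^KN\log N)$ for switching networks. The smaller amount is analyzed by a search over regulator sets (Akutsu et al., 1999), and the larger in polynomial time. They left two questions open. How does the sample complexity of switching networks depend on the sampling period? Can the apparent trade-off between data and computation be established formally?

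Work in learning theory has clarified the role of closely spaced observations. A Boolean function of $K$ unknown variables among $N$ is called a $K$-junta. Juntas can be learned efficiently from a random walk or from correlated pairs of examples (Bshouty et al., 2005; Cornacchia et al., 2026), and Gaitonde et al. (2025) found a similar advantage for Markov random fields. From independent uniform examples, the best running time we know is about $N^{0.6K}$ (Valiant, 2015), and the exponent is believed to grow with $K$ (Blum et al., 1994; Mossel et al., 2004). Widely spaced observations bring a further difficulty, because different systems can produce identical samples (Phillips, 1973). Gong et al. (2015) overcame this for certain linear systems driven by non-Gaussian noise. We know of no earlier guarantee for switching networks at an arbitrary period.

We address both questions for data consisting of precise snapshots, taken at times $0$ and $\Delta$, of trajectories with independent uniformly random initial states. We exclude autoregulation, but make no statistical assumption about the dynamics, which may be convergent, periodic or chaotic. In Section 4, we show that the two snapshots are related by an integer matrix $P$ and that

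$$P_{ij}\equiv 2 \pmod 4\quad\text{only if gene } j \text{ directly regulates gene } i .$$

We also show that no network can hide a link from this test, however long the period.

In Section 5, we recover $P$ from a single sample by lattice reduction. It follows that, at every period, $O(K2^K\log N)$ samples identify all genes with at most $K$ regulators. With $O(2^K(N+1/\Delta)\log N)$ samples, they can be identified in time polynomial in the size of the data. Thus both estimates of Perkins et al. are theorems about one data model for all $\Delta\ge 1/N$. When the remaining genes are unrestricted, the factor $N+1/\Delta$ separating the two bounds is unavoidable if learning juntas is hard. For recovering the wiring without a bound on $K$, our algorithm is optimal up to a constant, with no complexity assumption, unless $\Delta$ or the strength of the links is exponentially small.

These results need about $N(N+Z)+\Delta+|\log\Delta|$ digits per measurement, where $Z$ bounds the number of switches between snapshots. In Section 6, we show that the number of digits must grow with $\Delta$, and that much less precision can suffice if computation is not limited.

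## 2. Continuous-time switching networks

There are $N\ge3$ genes, with expression levels $x_i(t)\in[0,1]$. The Boolean state $X_i$ equals 1 if $x_i\ge\frac12$ and 0 otherwise. The dynamics are

$$\frac{dx_i}{dt}=f_i(X)-x_i,\qquad f_i:\{0,1\}^N\to\{0,1\}.\tag{1}$$

Gene $j$ is *pivotal* for a Boolean function $g$ at a state $X$ if changing $X_j$ changes $g(X)$. The *influence* $\mathrm{Inf}_j(g)$ is the fraction of states at which $j$ is pivotal. If $\mathrm{Inf}_j(f_i)>0$, then $j$ is a *regulator* of $i$, and $j\to i$ is a *link* with that influence. Links into a gene with at most $K$ regulators have influence at least $2^{1-K}$. Throughout the paper, no gene regulates itself.

The substitution

$$u=e^t-1,\qquad y_i=e^t(2x_i-1),\qquad F_i=2f_i-1$$

turns Eq. (1) into

$$\frac{dy}{du}=F(X)\in\{-1,1\}^N,\tag{2}$$

where $X$ records the signs of $y$. We consider Eq. (2) on all of $\mathbb R^N$. The initial states of Eq. (1) form the cube $[-1,1]^N$, and time $\Delta$ becomes $U=e^\Delta-1\ge\Delta$. We often write $y$ for the initial point $y(0)$.

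A trajectory is *regular* on $[0,U]$ if its coordinates vanish at finitely many times, one coordinate at a time, and not at $0$ or $U$. Because $F_j$ does not depend on $X_j$, a coordinate $y_j$ that reaches zero passes through it. This is a *switch* of gene $j$. A regular trajectory is therefore determined by its initial point.

Let $\Omega_U$ be the set of initial points of regular trajectories, and let $\Phi_U(y)=y(U)$. The points of $\Omega_U$ with a given sequence of Boolean states form an open set, which we call a *cell*.

In a *randomly generated network*, each gene independently draws $K$ of the other genes uniformly at random and is governed by a function of their states. For our purposes, these functions may be chosen in any way.

## 3. The inverse problem

A *sample* is a pair $(x(0),x(\Delta))$, where $x(0)$ is uniform in $[0,1]^N$. The data are $n$ independent samples. Production rates and switching times are not reported.

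The data have *$b$ digits* if each expression level is reported with an arbitrary error of at most $2^{-b}$. The size of the data is then of order $nNb$. The period $\Delta$ is known, and we assume that $e^\Delta$ can be evaluated to any required number of digits in polynomial time.

A gene is *identified* if its regulators and its function are output correctly. The *wiring* is the set of all links. Logarithms are natural unless marked otherwise, and $C$ denotes a sufficiently large absolute constant.

## 4. Dynamical properties of continuous-time switching networks

It is classical that trajectories of Eq. (1) can be described by products of matrices, and that the dynamics respect rays through the threshold point (Glass and Pasternack, 1978; Mestl et al., 1996; Edwards, 2000). We use this structure at a fixed time. The congruence below and its use for inference are, to our knowledge, new.

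For a regular trajectory, let $F^0$ and $F^1$ be the values of $F$ at times $0$ and $U$. Let $A_{ij}$ be the number of switches of gene $j$ that change $f_i$.

**Lemma 1.** *On each cell there is an integer matrix $P$ of determinant 1 such that*

$$\Phi_U(y)=Py+UF^1,\qquad PF^0=F^1,\qquad P\equiv I+2A\pmod 4.\tag{3}$$

*If there are at most $Z$ switches, every row of $P$ has $\ell_1$ norm at most $3^Z$.*

*Proof.* We show by induction that, between switches, $y(u)=Py+uF$ and $PF^0=F$. Initially this holds with $P=I$.

Suppose gene $j$ switches at time $u$, changing $F$ to $F^+$. Then $u=-F_j(Py)_j$. By continuity, the trajectory continues as $P^+y+uF^+$, where

$$P^+=(I+2B)P,\qquad 2B=F_j\,(F^+-F)\,e_j^{\mathsf T}.$$

Moreover,

$$P^+F^0=F+F_j^2(F^+-F)=F^+ .$$

The matrix $B$ has entry $\pm1$ in position $(i,j)$ if the switch changes $f_i$, and is zero elsewhere. Since $B_{jj}=0$, the factor $I+2B$ has determinant 1. Its rows have $\ell_1$ norm at most 3. Finally, a product of such factors is congruent to $I+2\sum B$ modulo 4, and $2\equiv-2$. ∎

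For example, take the cascade $f_1=1$, $f_2=X_1$, $f_3=X_2$, with all genes initially low. After genes 1 and 2 have switched,

$$P=\begin{pmatrix}1&0&0\\2&1&0\\4&2&1\end{pmatrix}.$$

The two direct effects equal 2, and the indirect effect is divisible by 4. By Lemma 1, indirect effects vanish modulo 4 in every network, including those with feedback.

The next lemma is proved in Appendix A.

**Lemma 2.** *Almost every point lies in $\Omega_U$. The map $\Phi_U$ is one-to-one and preserves volume. If $y(u)$ is a trajectory, then so is $\lambda y(u/\lambda)$ for every $\lambda>0$.*

A link shows itself in Eq. (3) when $A_{ij}$ is odd. One might fear that, over a long period, a network could arrange to use some link an even number of times on almost every trajectory. This cannot happen.

**Lemma 3.** *Consider any network, any $\Delta>0$, any gene $j$ and any Boolean function $g$ of the state. If $y$ is uniform in the cube, the number of switches of $j$ that change $g$ during $[0,U]$ is odd with probability at least*

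$$\frac{\mathrm{Inf}_j(g)}{48\,(N+1/\Delta)}.$$

*Proof.* First suppose $U\ge1$. We prove the bound $\mathrm{Inf}_j(g)/(48N)$ for any number $N\ge1$ of genes. The idea is to remove the first switch from a trajectory and stretch what remains to the original duration.

Let $O$ be the set of points of the cube for which the count is odd. Put $\epsilon=1/(6N)$. Let $E$ be the set of $y\in\Omega_U$ such that $j$ is pivotal for $g$ at the initial state and

$$0<-F^0_jy_j<\epsilon,\qquad \epsilon<|y_k|<1-2\epsilon\quad(k\ne j).$$

Neither pivotality nor $F_j^0$ depends on $y_j$, and the signs of the coordinates are independent of their magnitudes. Thus

$$\Pr(E)=\mathrm{Inf}_j(g)\,\frac\epsilon2\,(1-3\epsilon)^{N-1}\ge\frac{\mathrm{Inf}_j(g)}{24N}.$$

A trajectory from $E$ has exactly one switch in $[0,\epsilon]$. It is a switch of $j$, and it changes $g$.

Let $\lambda=U/(U-\epsilon)$ and $Ty=\lambda\Phi_\epsilon(y)$. Since $\lambda\le1/(1-\epsilon)$, the map $T$ sends $E$ into the cube. By Lemma 2, it is one-to-one and does not decrease volume.

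The trajectory from $Ty$ is $u\mapsto\lambda y(\epsilon+u/\lambda)$. During $[0,U]$, it makes exactly the switches that the trajectory from $y$ makes during $[\epsilon,U]$. The two counts therefore differ by one, so either $y$ or $Ty$ belongs to $O$. Hence $\Pr(E)\le2\Pr(O)$, as required.

Now suppose $U<1$. Only the genes in $V=\{k:|y_k|<U\}$ can switch. Condition on $V$ and on the signs of the other genes, and rescale by $1/U$. This gives a network of $|V|$ genes, started uniformly in its cube and run for time 1. If $j\in V$, the first case applies to the restriction of $g$. The influence of $j$ on this restriction averages to $\mathrm{Inf}_j(g)$ over the signs outside $V$. By Jensen's inequality,

$$\Pr(O)\ge\frac{\mathrm{Inf}_j(g)}{48}\;U\;\mathbb E\left[\frac1{|V|}\,\middle|\,j\in V\right]\ge\frac{\mathrm{Inf}_j(g)}{48}\cdot\frac{U}{1+NU}.$$

Since $U\ge\Delta$, the lemma follows. ∎

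For a fixed period, the dependence on $N$ disappears wherever the wiring is sparse and locally a tree.

**Lemma 4.** *For every $K$ and $\Delta$ there are $L$ and $c>0$ with the following property. Suppose all genes have at most $K$ regulators, and the directed paths of length at most $L$ ending at gene $i$ all start at different genes. Then $\Pr(A_{ij}\text{ is odd})\ge c$ for every link $j\to i$.*

*Proof.* The genes on these paths form a tree with root $i$ and at most $(K+1)^L$ vertices. Make this tree into a separate network by giving the genes at depth $L$ a constant production rate. Let $\bar y(u)$ be its trajectory from the same initial values.

Define $D_k(u)=2u$ at depth $L$. At smaller depths, define

$$D_k(u)=2\sum_{r\to k}\int_0^u\mathbf 1\{|\bar y_r(v)|\le D_r(v)\}\,dv.$$

Induction from depth $L$ gives $|y_k(u)-\bar y_k(u)|\le D_k(u)$, because the two signs of $r$ agree whenever $|\bar y_r|>D_r$.

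Both $D_r$ and $\bar y_r(\cdot)-y_r(0)$ depend only on initial values strictly upstream of $r$ in the tree. Hence $\Pr(|\bar y_r(v)|\le D_r(v))\le\mathbb E D_r(v)$. Putting $D=\sum_{r\to i}D_r(U)$ and integrating repeatedly, we obtain

$$\mathbb ED\le(2KU)^L/L!.$$

Call a regulator $r$ of $i$ *uncertain* at time $u$ if $|\bar y_r(u)|\le D$. Condition on the initial values at depths 2 and greater.

- The probability that some regulator is uncertain at time $0$ or $U$ is at most $2KD$.
- Two given regulators are simultaneously uncertain only if their initial values lie in the region swept by a square of side $2D$ moving with velocities $(\pm1,\pm1)$ for time $U$. This has probability at most $\min(1,D^2+DU)\le D(1+U)$.

Suppose none of these events occurs. In both networks, $j$ switches only within the intervals on which it is uncertain. On such an interval, the other regulators have constant signs, common to the two networks. The two signs of $j$ also agree just outside its ends. So $A_{ij}$ has the same parity in both networks.

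Applying Lemma 3 to the tree gives

$$\Pr(A_{ij}\text{ is odd})\ge\frac{2^{1-K}}{48((K+1)^L+1/\Delta)}-\bigl(2K+K^2(1+U)\bigr)\frac{(2KU)^L}{L!}.$$

The right side is positive for large $L$. ∎

## 5. The amount of data needed to solve the inverse problem

We begin with lower bounds, and then show that they are approached at every sampling period.

**Theorem 1.**

*(a) Let $N$ be large, $\Delta\ge2^{-N/10}$ and $2^{-N/10}\le\alpha\le\frac14$. Suppose*

$$n\le\frac{(N+1/\Delta)\log N}{200\,\alpha}.\tag{4}$$

*For every method there is a network, all of whose links have influence at least $\alpha$, on which the method finds the wiring with probability less than $\frac12$. This holds even if the trajectories are recorded exactly throughout $[0,\Delta]$.*

*(b) Let $n\le(N+1/\Delta)/(40K)$. Suppose an algorithm with running time $\tau$ identifies gene $N$ with probability at least $\frac23$ in every network where that gene has at most $K$ regulators and trajectories make at most $2N$ switches. Then $K$-juntas on $N-1$ variables can be identified from $n$ independent uniform examples, with probability greater than $\frac12$, in time $\tau+\mathrm{poly}(n,N,b,\Delta)$. If $n\le1/(40K\Delta)$, it is enough that the algorithm succeed on those networks in which every gene has at most $K$ regulators.*

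*Proof.* Call genes $1,\dots,m$ the inputs, where $m=N-1$, and give them the rates

$$F_k=\prod_{l\le m,\ l\ne k}\operatorname{sign}y_l.$$

If the product of all $m$ signs is positive, every input moves away from zero forever. If it is negative, every input moves toward zero until the nearest one switches, after which the product is positive. So at most one input switches.

Input $j$ can switch by time $U$ only if $|y_j|$ is the smallest input magnitude and is less than $U$. This event is independent of the signs, and its probability is at most

$$\min(1/m,U)\le q:=\frac4{N+1/\Delta}.$$

Gene $N$ regulates nothing, and its production rate is a function $g$ of the inputs.

(a) Choose the integer $r\ge0$ with $4\alpha\le2^{-r}<8\alpha$. Draw $J$ uniformly from $\{r+1,\dots,m\}$, and let $h$ be a uniformly random Boolean function of the other genes in that set. Put $g=X_1\cdots X_r\,h$.

With probability $1-o(1)$, the mean of $h$ and the influences of all its arguments exceed $\frac14$. Then all links have influence at least $\alpha$, and the wiring determines $J$. Also $n\le2^{N/4}$ and $r\le N/10$. So, with probability $1-o(1)$, any two initial Boolean states differ in at least four of the positions $r+1,\dots,m$.

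Fix initial points with this property. The only remaining information in the record consists of the values of $h$ at visited states with $X_1\cdots X_r=1$. These are independent fair bits, except that the two bits on either side of a switch of $J$ are equal.

Let $k_j$ count the samples in which $j$ switches and $X_1\cdots X_r=1$. Given $J=j$, every string of observed bits has probability at most $2^{k_j}$ times its uniform probability. Summing over $j$, any estimate $\hat J$ satisfies

$$\Pr\left(\hat J=J,\ k_J\le\tfrac12\log N\right)\le\frac{\sqrt N}{m-r}.$$

Averaging over initial points, $\mathbb Ek_J\le n2^{-r}q\le0.16\log N$. By Markov's inequality, the overall probability of success is at most $0.32+o(1)$. Some network of the required kind therefore has success probability below $\frac12$.

(b) Let $g$ be the unknown junta. Given an example $(X,g(X))$, draw uniform input magnitudes, attach the signs specified by $X$, and draw $y_N$ uniformly. Compute the trajectory of the inputs, which does not depend on $g$. Let gene $N$ keep the production rate $g(X)$.

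This produces a correct sample unless a relevant variable of $g$ switches. The probability that this happens in any of the $n$ samples is at most $nKq\le\frac1{10}$. Running the algorithm on the simulated data proves the first claim.

For the last claim, give the inputs constant production rates instead. Each then switches with probability at most $U/2\le\Delta$, and the same argument applies. In both constructions there are at most $2N$ switches. ∎

Part (b) has two consequences for fixed $K$. First, $n$ examples carry only $n$ bits about a junta, so $\Omega(\log N)$ samples are necessary at every period. Second, suppose that $K$-juntas cannot be learned in time $O(N^a)$ with $a$ independent of $K$. Suppose also that $\Delta$, $1/\Delta$ and $b$ are bounded by a fixed power of $N$. Then no algorithm whose running time has such an exponent can succeed, for all $K$, with $(N+1/\Delta)/(40K)$ samples.

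The upper bounds use the following lemma, proved in Appendix B. The technique of recovering integer coefficients from one precise linear measurement comes from work on subset sums (Lagarias and Odlyzko, 1985; Frieze, 1986). It was applied to regression by Zadik and Gamarnik (2018).

**Lemma 5.** *Let $Z\ge1$ and $0<\gamma<1$ be given, and suppose*

$$b\ge C\bigl(N(N+Z)+\Delta+|\log\Delta|+\log(1/\gamma)\bigr).$$

*There is an algorithm, polynomial in $N$ and $b$, that computes $X(0)$, $P$, $F^0$ and $F^1$ from one sample. It is correct whenever the trajectory has at most $Z$ switches and its initial point avoids a set of probability at most $\gamma$.*

The *parity algorithm* applies Lemma 5 to every sample. It reports the link $j\to i$ if $P_{ij}\equiv2\pmod4$ in at least one sample. It then fills in the truth table of each gene, on its reported regulators, from the pairs $(X(0),F^0)$. Its running time is polynomial in the size of the data, and it does not need to know $K$.

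In the next two theorems, $Z$ is any given bound, and $b$ is as in Lemma 5 with $\gamma=1/(2nN)$. We write $p_Z$ for the probability that some sampled trajectory has more than $Z$ switches. By Lemma 2, $p_Z\to0$ as $Z\to\infty$.

**Theorem 2.** *For every network without autoregulation and every $\Delta>0$, each of the following holds with probability at least $1-1/N-p_Z$.*

*(a) A search over regulator sets identifies all genes with at most $K$ regulators, provided*

$$n\ge CK2^K\log N.\tag{5}$$

*(b) The parity algorithm reports no false link, and reports every link of influence at least $\alpha$, provided*

$$n\ge\frac{C\,(N+1/\Delta)\log N}{\alpha}.\tag{6}$$

*With $\alpha=2^{1-K}$, it identifies all genes with at most $K$ regulators.*

*(c) If every gene has at most $K$ regulators and $\Delta\le1/(8K)$, the parity algorithm identifies the whole network, provided $n\ge C2^K\Delta^{-1}\log N$.*

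*Proof.* Except with probability $1/(2N)+p_Z$, all samples are decoded correctly. We then have $n$ independent uniform Boolean states $X$, together with $f(X)$. It remains to bound the other failure probabilities by $1/(2N)$.

(a) Except with probability $(2N)^Ke^{-\lfloor n/2\rfloor2^{-K}}$, the first half of the data shows all $2^K$ patterns on every set of $K$ genes. For each target gene, each such set then supports at most one function consistent with that half. If the target has at most $K$ regulators, its true function is among these candidates.

A wrong candidate differs from the true function, modulo 2, by a nonzero polynomial of degree at most $K$. Such a polynomial is nonzero on at least a fraction $2^{-K}$ of the states. So the second half of the data eliminates all wrong candidates, except with probability $N^{K+1}e^{-\lfloor n/2\rfloor2^{-K}}$.

(b) If $j\to i$ is not a link, then $A_{ij}=0$, so by Lemma 1 it is never reported. By Lemma 3 with $g=f_i$, the probability of missing some link of influence at least $\alpha$ is at most

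$$N^2\exp\left(-\frac{n\alpha}{48(N+1/\Delta)}\right).$$

Among the genes with at most $K$ regulators, some row of a truth table goes unseen with probability at most $N2^Ke^{-n2^{-K}}$. This is small enough when $\alpha=2^{1-K}$.

(c) Here $U\le1/(4K)$. Fix a link $j\to i$, and consider the event that

- $j$ is initially pivotal for $f_i$;
- $0<-F_j^0y_j<U$;
- all regulators of $j$, and all other regulators of $i$, have initial magnitude greater than $U$.

On this event $A_{ij}=1$. Its probability is at least $2^{1-K}(U/2)(1-U)^{2K}\ge2^{-K-1}\Delta$. The proof now ends as in (b). ∎

Eqs. (4) and (6) agree up to a constant. Thus, in the range of Theorem 1(a), the worst-case sample complexity of recovering the wiring from precise data is

$$\Theta\!\left(\frac{(N+1/\Delta)\log N}{\alpha}\right).\tag{7}$$

It is the same whether we see the whole of each trajectory or only its two ends.

Randomly generated networks are much easier than the worst case.

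**Theorem 3.** *Fix $K$ and $\Delta$. There is $c>0$ such that, in a randomly generated network, the expected fraction of genes not identified by the parity algorithm is at most*

$$2^{K+1}e^{-cn}+O(1/N)+p_Z.$$

*Proof.* A given gene fails the tree condition of Lemma 4 with probability $O(1/N)$. Otherwise, provided the samples are decoded correctly, it is identified unless a link or a row of its table is missed. These events have probabilities at most $Ke^{-cn}$ and $2^Ke^{-n2^{-K}}$. Decrease $c$ if necessary so that $c\le2^{-K}$. ∎

So a number of sufficiently precise samples that does not depend on $N$ identifies any prescribed fraction, less than one, of a large random network. This does not contradict the counting bound of Perkins et al. (2006), which assumes $2N$ bits per sample.

## 6. The precision needed to solve the inverse problem

Some growth of precision with the period is unavoidable. Let $f_1=1$, and compare the networks with $f_2=1$ and with $f_2=X_1$, all other rates being constant. Gene 1 is high after time $u=1$. So, from a common initial state, the two values of $x_2(\Delta)$ differ by at most $e^{-\Delta}$. If $2^{-b}\ge e^{-\Delta}$, measurement errors can make the two data sets identical.

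In the other direction, we can compare inference with prediction. Call an initial point $y$ *$\rho$-stable* for a network if the closed cube of radius $\rho$ around $y$ lies in $[-1,1]^N$ and in a single cell. Knowing such a point to within $\rho$ determines its switching sequence up to time $\Delta$. By Lemma 2, the probability of $\rho$-stability tends to 1 as $\rho\to0$.

**Theorem 4.** *Suppose every gene has at most $K$ regulators, and a uniform initial point is $\rho$-stable with probability at least $1-2^{-K}/16$. Suppose also that*

$$2^{-b}\le\tfrac1{40}\,\rho^2e^{-2\Delta}\min(1,\Delta),\qquad n\ge C2^KN(2^K+K\log N).$$

*Then a search over networks, given $K$ and $\rho$, identifies the whole network with probability at least $1-1/N$.*

*Proof.* We use the maximum norm. In the coordinates $y$, all measurement errors are at most $\delta=2e^\Delta2^{-b}$. Write $\Phi$ for the true map $\Phi_U$, and $\Phi'$ for the map of a candidate network $F'$ with at most $K$ regulators per gene.

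Say that $F'$ *fits* a sample if some point $y'$ is $\rho$-stable for $F'$, and $y'$ and $\Phi'(y')$ are within $\delta$ of the two measurements. The true network fits every sample whose initial point is $\rho$-stable.

Suppose $F'$ fits a sample with true initial point $y$. The map $\Phi'$ is affine on the cube of radius $\rho$ around $y'$, and takes values in $[-e^\Delta,e^\Delta]^N$. Its Lipschitz constant there is at most $e^\Delta/\rho$. Also $\|y-y'\|\le2\delta\le\rho$. Putting $\theta=\rho e^{-\Delta}$, we obtain

$$\|\Phi(y)-\Phi'(y)\|\le4\delta e^\Delta/\rho<\theta U/2,\tag{8}$$

where the last step uses $Ue^{-\Delta}\ge\frac12\min(1,\Delta)$.

We show that Eq. (8) often fails if $F'\ne F$. Let $E$ be the set of points that are $\rho$-stable for $F$ and whose Boolean state satisfies $F'(X)\ne F(X)$. As in the proof of Theorem 2(a), $F$ and $F'$ differ on at least a fraction $2^{-K}$ of the states. So $\Pr(E)\ge\frac{15}{16}2^{-K}$. For $y\in E$, put

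$$Ty=y+\theta\bigl(y+UF'(X)\bigr).$$

Then $\|Ty-y\|\le\rho$, so $Ty$ lies in the cube and in the same cell of $F$ as $y$. By Lemma 1,

$$\Phi(Ty)=(1+\theta)\Phi(y)+\theta U\,P\bigl(F'(X)-F(X)\bigr).$$

Now let $\epsilon=\theta U/(1+\theta)<\rho$. Every coordinate of $y$ exceeds $\rho$ in magnitude, so no gene switches under $F'$ before time $\epsilon$. Thus $Ty$ is obtained by following $F'$ for time $\epsilon$ and multiplying by $1+\theta=U/(U-\epsilon)$. As in Lemma 3, for almost every $y\in E$,

$$\Phi'(Ty)=(1+\theta)\Phi'(y).$$

The vector $P(F'(X)-F(X))$ is nonzero and has even integer entries. Subtracting the last two equations gives

$$\|(\Phi-\Phi')(Ty)\|+(1+\theta)\|(\Phi-\Phi')(y)\|\ge2\theta U.$$

Hence Eq. (8) fails at $y$ or at $Ty$. On $E$, the map $T$ preserves signs, is one-to-one and expands volume. So Eq. (8) fails with probability at least $\frac{15}{32}2^{-K}$.

Accept a candidate if it fits all but at most $n2^{-K}/4$ samples. By Chernoff's bounds, the true network is rejected, or a given wrong network accepted, with probability $\exp(-\Omega(n2^{-K}))$. There are at most $(N^K2^{2^K})^N$ candidates, and a union bound completes the proof. ∎

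## 7. Discussion

Infrequent sampling can make discrete-time Boolean networks impossible to identify. For example, exchanging two genes and exchanging their complements give identical data when every second step is observed. We have shown that nothing of this kind happens for the switching networks of Eq. (1). A longer period calls for more precise measurements, but it does not increase the worst-case number of samples needed to recover the wiring.

The results also give a precise form to the trade-off suggested by Perkins et al. (2006). Consider a gene with boundedly many regulators in an otherwise arbitrary network, with $\Delta\ge1/N$. Logarithmically many samples determine the gene, and order $N\log N$ samples allow it to be found efficiently. If learning juntas is hard, efficient algorithms need order $N$ samples.

Our analysis has several limits. The precision used by the efficient algorithm is far beyond that of expression measurements, and the number of switches $Z$ can itself grow exponentially with $\Delta$. The arithmetic relies on the exact form of Eq. (1), in particular on equal decay rates. The sample bounds use independent random initial states. Along a single time series, Lemmas 1 and 5 still give the production rates and report only true links, but the trajectory need not use every link.

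Finally, our lower bounds at long periods use genes with many regulators. Suppose instead that every gene has at most $K$ regulators. Theorems 1(b) and 2(c) then locate the computational threshold near $1/\Delta$ for short periods, and Theorem 3 treats random networks at any fixed period. We have not determined whether logarithmically many samples allow efficient identification of all such networks at all long periods. Nor do we know whether the precision of Theorem 4 can be attained in polynomial time.

## Appendix A. Proof of Lemma 2

The scaling property holds because $F$ depends only on signs.

A regular trajectory run backward is a regular trajectory of the network $-F$. It is therefore determined by its final point, so $\Phi_U$ is one-to-one. There are countably many cells, and on each of them $\Phi_U$ is affine with determinant 1. Hence $\Phi_U$ preserves volume.

It remains to show that almost every point lies in $\Omega_U$. Take $y$ with rationally independent coordinates, and construct its trajectory one switch at a time. Suppose genes $j$ and $k$ reach zero together at time $u$. Then

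$$F_j(Py)_j=-u=F_k(Py)_k .$$

The rows of $P$ are linearly independent, so this is a nontrivial integer relation among the coordinates of $y$, which is impossible. By discarding countably many hyperplanes, we may also assume that no switch occurs at time $U$ or at a rational time.

We exclude accumulation of switches by a counting argument familiar from the theory of billiards. Let $Z(y)$ be the number, possibly infinite, of switches constructed before time $U$. For $h=1/m$, let $Z_h(y)$ count the multiples $u$ of $h$ in $[0,U]$ such that $y\in\Omega_u$ and some coordinate of $\Phi_u(y)$ has magnitude at most $h$.

The grid time just before a switch is always counted, so $Z\le\liminf_{m\to\infty}Z_h$. Preservation of volume gives

$$\int_{[-R,R]^N}Z_h\,dy\le(U/h+1)\cdot2Nh\,(2R+2U)^{N-1}.$$

The right side stays bounded as $h\to0$. By Fatou's lemma, $Z$ is finite almost everywhere. ∎

## Appendix B. Proof of Lemma 5

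We use the following result (Lenstra et al., 1982; Babai, 1986). Given a rational basis of a lattice of rank $N$ and a rational target point, one can find in polynomial time a lattice point whose distance from the target is at most $2^{N}$ times the least possible distance.

Let $\delta$ be a power of two between $4e^\Delta2^{-b}$ and $16e^\Delta2^{-b}$. Put $H=3^Z$ and $G=3\cdot2^NH$. From the sample, compute a rational vector $\tilde y$ within $\delta$ of $y$ in each coordinate. For a gene $i$ and each $\sigma\in\{-1,1\}$, also compute a rational number $\xi_\sigma$ within $\delta$ of

$$y_i(U)-\sigma U=P_i\cdot y+(F_i^1-\sigma)U,$$

where $P_i$ is row $i$ of $P$.

Apply the lattice algorithm to

$$\{(a,\ a\cdot\tilde y/\delta):a\in\mathbb Z^N\}$$

with target $(0,\xi_\sigma/\delta)$. Accept the resulting pair $(a,\sigma)$ if the distance is at most $G$. When $\sigma=F_i^1$, the lattice point with $a=P_i$ is at distance at most $H+(H+1)\le3H$. So some p air is accepted.

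Any accepted pair has $\|a\|_2\le G$ and satisfies

$$\bigl|(a-P_i)\cdot y-(F_i^1-\sigma)U\bigr|\le(G+\sqrt N\,G+1)\,\delta\le3NG\delta.\tag{B.1}$$

Let the exceptional set consist of all $y$ such that $|v\cdot y-s|\le3NG\delta$ for some $s\in\{0,\pm2U\}$ and some nonzero integer vector $v$ with $\|v\|_\infty\le2G$. Each $v\cdot y$ has density at most $\frac12$, so this set has probability at most

$$9NG\delta\,(4G+1)^N.$$

The assumption on $b$ makes this at most $\gamma$, and also ensures that $3NG\delta<2U$.

Outside the exceptional set, Eq. (B.1) forces first $a=P_i$ and then $\sigma=F_i^1$. Taking $v$ to be a coordinate vector shows that the signs of $\tilde y$ are correct, which gives $X(0)$. Repeating the computation for every gene gives $P$ and $F^1$. Finally, $F^0=P^{-1}F^1$ by Lemma 1. ∎

## References

Akutsu, T., Miyano, S., Kuhara, S., 1999. Identification of genetic networks from a small number of gene expression patterns under the Boolean network model. In: Proceedings of the Pacific Symposium on Biocomputing, pp. 17–28.

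Babai, L., 1986. On Lovász' lattice reduction and the nearest lattice point problem. Combinatorica 6, 1–13.

Blum, A., Furst, M., Kearns, M., Lipton, R.J., 1994. Cryptographic primitives based on hard learning problems. In: Advances in Cryptology, CRYPTO '93, pp. 278–291.

Bshouty, N.H., Mossel, E., O'Donnell, R., Servedio, R.A., 2005. Learning DNF from random walks. J. Comput. Syst. Sci. 71, 250–265.

Cornacchia, E., Mikulincer, D., Mossel, E., 2026. The benefits of temporal correlations: SGD learns k-juntas from random walks efficiently. arXiv:2605.10237.

Edwards, R., 2000. Analysis of continuous-time switching networks. Physica D 146, 165–199.

Frieze, A.M., 1986. On the Lagarias–Odlyzko algorithm for the subset sum problem. SIAM J. Comput. 15, 536–539.

Gaitonde, J., Moitra, A., Mossel, E., 2025. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. In: Proceedings of the 57th ACM Symposium on Theory of Computing.

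Glass, L., 1975. Combinatorial and topological methods in nonlinear chemical kinetics. J. Chem. Phys. 63, 1325–1335.

Glass, L., Pasternack, J.S., 1978. Stable oscillations in mathematical models of biological control systems. J. Math. Biol. 6, 207–223.

Gong, M., Zhang, K., Schölkopf, B., Tao, D., Geiger, P., 2015. Discovering temporal causal relations from subsampled data. In: Proceedings of the 32nd International Conference on Machine Learning.

Lagarias, J.C., Odlyzko, A.M., 1985. Solving low-density subset sum problems. J. ACM 32, 229–246.

Lenstra, A.K., Lenstra, H.W., Lovász, L., 1982. Factoring polynomials with rational coefficients. Math. Ann. 261, 515–534.

Mestl, T., Lemay, C., Glass, L., 1996. Chaos in high-dimensional neural and gene networks. Physica D 98, 33–52.

Mossel, E., O'Donnell, R., Servedio, R.A., 2004. Learning functions of k relevant variables. J. Comput. Syst. Sci. 69, 421–434.

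Perkins, T.J., Hallett, M., Glass, L., 2004. Inferring models of gene expression dynamics. J. Theor. Biol. 230, 289–299.

Perkins, T.J., Hallett, M., Glass, L., 2006. Dynamical properties of model gene networks and implications for the inverse problem. BioSystems 84, 115–123.

Phillips, P.C.B., 1973. The problem of identification in finite parameter continuous time models. J. Econometrics 1, 351–362.

Valiant, G., 2015. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. J. ACM 62 (2), 13.

Zadik, I., Gamarnik, D., 2018. High dimensional linear regression using lattice basis reduction. In: Advances in Neural Information Processing Systems 31.
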